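# Polylogarithmically Competitive Decentralized Contingency MPC with One-Bit Sensing on Reversible Bounded-Degree Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much time a plug-and-play multi-agent system loses by operating without communication. The workspace consists of $n$ cells that form a connected graph of bounded degree. The agents have exact nonlinear dynamics and bounded speed and density. They can stop in every cell and traverse every edge in both directions. They wait outside the workspace, leave it at their private destinations, and may withdraw at their origins. They share the map and a clock, use private randomness, and remember their own moves. The only measurement of other agents is whether one adjacent cell is occupied. A decentralized contingency MPC scheme is constructed that is always recursively feasible and collision-free. For any number of agents, its expected makespan is at most $O(\log^{22}n)$ times that of an omniscient centralized controller. This holds on every such map, including maps with long single-file corridors. A corresponding guarantee holds for infinite arrival streams, given a centrally achievable response time and a polylogarithmic reduction of the arrival rate. In the underlying graph model, the loss can be polynomial in $n$ if sensing is removed or edges are one-way.

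## I. Introduction

Agents that do not communicate must share space without knowing where the others are going. With limited sensing, they do not even know how many others are present. Safety can be guaranteed under this information pattern. Its cost relative to centralized control is much less understood.

Contingency MPC maintains a fallback maneuver next to the nominal plan [5], and it yields collision avoidance without communication [2], [4]. Studt and Schildbach [1] obtain recursive feasibility and safety for nonlinear agents with state-only information, finite sensing, and plug-and-play operation. Their Lyapunov-type result does not bound arrival times, and task completion also lies outside the guarantees of the subsequent safety filter [3]. Recent liveness results cover conflicts that speed modulation can resolve [6], or locally communicating agents with a common goal [7]. Agents that join and leave are also the subject of online multi-agent path finding [8]. For a natural class of centralized algorithms, Ma [9] proves competitive ratios that are linear in the number of agents.

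The closest performance guarantees come from packet routing. Random delays [10] and hop-constrained oblivious routing [11] deliver packets within a polylogarithmic factor of the optimal time. Busch, Magdon-Ismail, and Mavronicolas [12] remove the buffers by circulating packets in regions of the network. In these models, two packets can pass each other anywhere. Two bodies in a corridor cannot. A waiting agent blocks the road, and the nearest passing place may lie far beyond the sensing range.

This paper shows that a polylogarithmic factor is nevertheless achievable by physical agents with one-bit sensing. The active safe sets follow a public timetable that depends only on the map. The timetable finds room for shunting at every length scale and lets each agent choose its route privately. The contributions are:

- **C1** A contingency MPC scheme whose safety requires one occupancy bit and no model of the other agents (Theorem 1).
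- **C2** An $O(\log^{22}n)$ bound on the ratio of its expected makespan to the centralized optimum, on every reversible bounded-degree map with $n$ cells (Theorem 2).
- **C3** Uniformly bounded expected response times for infinite streams at a polylogarithmically reduced rate (Theorem 3).
- **C4** Polynomial lower bounds in the graph model, without sensing and on one-way maps (Theorem 4).

Compared with [1], the scheme senses less. In return it needs a common map and clock, private randomness, a record of the agent's own moves, and the option to withdraw. It does not cover the forward-only lanes simulated in [1].

Several ingredients are borrowed. Routes are drawn as in [11] and delayed as in [10]. Emulating buffers inside the network follows the idea of [12]. Sorting with stacks [13], linear-time motion of unlabeled agents [14], and buffers of doubling size served at halving frequency [15] are classical. The new part is the construction of Section IV, which realizes such buffers for agents that can neither pass through nor talk to each other.

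## II. Preliminaries and Problem Statement

### A. Notation and Agent Model

Agent $i$ evolves according to
$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad x_i\in\mathcal X_i,\quad u_i\in\mathcal U_i .$$
Its position is $p_i=C_ix_i$. Its body $\mathbb B(p_i,r_i)$ must lie in the workspace $\mathcal W$ and be disjoint from all other bodies at every sampling instant.

The workspace is partitioned into cells $\mathcal W_v$, $v\in V$, with $|V|=n\ge2$. The *map* is a connected undirected graph $G$ on $V$ of maximum degree at most $\Delta\geq 2$. Cells and vertices are identified. The graph ball of radius $\rho$ around $v$ is $D(v,\rho)$, and $L:=\lceil\log_2n\rceil$.

### B. Standing Assumptions

**Assumption 1 (Reversible map).** The dynamics are exact. For every $v$, agent $i$ has an admissible equilibrium $\bar x_i(v)$ with its body in $\mathcal W_v$. There is a common $N$ such that, for every ordered pair of adjacent cells $v,w$, an admissible $N$-step maneuver leads from $\bar x_i(v)$ to $\bar x_i(w)$ with the body in $\mathcal W_v\cup\mathcal W_w$.

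**Assumption 2 (Bounded density and speed).** There is a $\beta$ such that, in every admissible collision-free motion, a cell contains at most $\beta$ agent positions at a time, and the cells of $p_i(t)$ and $p_i(t+1)$ have graph distance at most $\beta$.

For example, let $\mathcal W$ be any face-connected union of unit grid squares or cubes. Both assumptions hold for identical double integrators, or planar unicycles that turn in place, if the radius is below $1/2$ and the displacement per step is below the radius.

**Assumption 3 (Plug-and-play operation).** Agent $i$ has a *trip* $(s_i,g_i)$ with $s_i\ne g_i$ and a release time, all fixed in advance. After its release it waits outside $\mathcal W$ and may ask to join at $\bar x_i(s_i)$. Requests to an occupied cell are refused. Among simultaneous requests to a vacant cell, a fixed deterministic rule admits one. The agent may leave from $\bar x_i(g_i)$, which completes its trip. It may also withdraw from $\bar x_i(s_i)$ and wait again.

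**Assumption 4 (One-bit information pattern).** Each agent knows the map, the time, and its own model, trip, and past states. It has independent private random bits. Once every $N$ steps it can test whether one adjacent cell is occupied. It receives no other information.

Constants in $O(\cdot)$ depend only on $\Delta$, $\beta$, and $N$.

### C. Centralized Benchmark

The *makespan* of a finite set of trips is the time at which the last one is completed. Let $\mathrm{OPT}$ be the least makespan of any admissible collision-free joint motion. This benchmark knows all trips and release times, and it is not restricted to the maneuvers of Assumption 1.

**Definition 1 (Load).** A set of trips has *load at most $T$* if they can be assigned paths in $G$ of length at most $T$ such that every vertex lies on at most $T$ of these paths.

**Lemma 1 (Benchmark bound).** Trips that some admissible collision-free motion carries out within a time interval of length $F\ge1$ have load $O(F)$.

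*Proof.* Consider the last stay of each agent in $\mathcal W$. Connect its consecutive cells by shortest paths and erase loops. The resulting path has length at most $\beta F$. It contains $v$ only if the agent visits a cell of $D(v,\beta)$. At most $\beta|D(v,\beta)|(F+1)$ agents do so. ∎

### D. Auxiliary Facts

The following facts concern subgraphs of $G$.

**(F1)** A tree with $s\ge2$ vertices has an edge with at least $(s-1)/\Delta$ vertices on each side. Take the edge from a centroid to its largest branch.

**(F2)** A tree with at least $s$ vertices splits into subtrees of between $s$ and $(\Delta+1)s$ vertices. Repeatedly cut off a minimal rooted subtree with at least $s$ vertices, and attach the remainder to the last piece.

**(F3)** A connected set of $s$ vertices is covered by a closed walk of length less than $2s$. Hence it contains at most $\max\{1,2s/q\}$ vertices at mutual distance at least $q$.

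**(F4)** A sum $X$ of independent indicators with mean $\mu$ satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\mu$, and $\Pr(X\le\mu/2)\le e^{-\mu/8}$ [17].

**(F5)** Ghaffari, Haeupler, and Zuzic [11, Theorem 3.1] prove the following. For each $1\le h\le n$ there are distributions on $s$–$g$ paths of length $O(hL^7)$, one for each pair at distance at most $h$, that depend only on $G$ and $h$. If a set of trips admits paths of length at most $h$ using each edge at most $C$ times, then paths drawn from these distributions use each edge $O(CL^4)$ times in expectation.

## III. Decentralized Contingency MPC Formulation

### A. Timetables and Active Safe Sets

Time is divided into *slots* of $N$ steps. A *timetable* lists, for each slot, some directed edges and some entry cells, all pairwise vertex-disjoint. It is agreed offline and does not depend on the trips.

An agent at $v$ may move along a listed edge $(v,w)$ if $w$ is vacant at the start of the slot. Otherwise it stays, and $w:=v$. A waiting agent may ask to join only at a listed entry cell. Departures take effect at the end of a slot. Throughout the slot, the active safe set is
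$$\mathcal S_i:=\mathcal W_v\cup\mathcal W_w .\tag{1}$$

### B. Local Finite-Horizon Optimal Control Problem

Let $N_c(t)\in\{1,\dots,N\}$ be the number of steps left in the slot. Agent $i$ minimizes an arbitrary local cost over a nominal plan and a contingency plan. Both satisfy the dynamics and the state and input constraints, together with
$$\begin{aligned}
&x^{\rm n}_{i,(0|t)}=x^{\rm c}_{i,(0|t)}=x_i(t),\qquad u^{\rm n}_{i,(0|t)}=u^{\rm c}_{i,(0|t)},\\
&\mathbb B(p^{\rm c}_{i,(k|t)},r_i)\subseteq\mathcal S_i,\quad 0\le k\le N_c(t),\qquad x^{\rm c}_{i,(N_c(t)|t)}=\bar x_i(w).
\end{aligned}\tag{2}$$
The shared first input of any feasible solution may be applied. The Lyapunov constraint of [1] is not imposed, because agents must sometimes retreat to let others pass.

### C. Return Maneuver

A second fallback protects against gridlock. The timetable is a sequence of *batches*. Each batch consists of a forward part followed by its mirror image, with the slots in reverse order and the edges reversed.

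In the mirrored part, every agent still on the map undoes its own moves. It withdraws in the slot that mirrors its joining. An agent that cannot follow its instructions during the forward part stays where it is until the return begins.

## IV. Safe Set Construction

By (1), constructing the safe sets amounts to constructing the timetable. This section builds the forward part of a batch for paths of about $d$ vertices, where $2\le d\le n$.

Agents are stored in *stations* of different sizes and are transferred between stations by shunting on a nearby tree. Narrow parts of the map receive large stations, which are served rarely but move many agents at once.

### A. Funnels and Sorters

Let $\Gamma$ be a subtree of $G$ with an edge $(a,b)$. The side of $a$ is *upstream* and the side of $b$ is *downstream*.

**Lemma 2 (Funnel).** For every $J$ there is a timetable of $O(|\Gamma|+J)$ slots on $\Gamma$ with the following property. Suppose at most $J$ agents, the *passengers*, stand or wait to join at upstream vertices, and all other agents on $\Gamma$ rest downstream. Then every passenger reaches $b$ and learns its rank in the order of arrival. It then reaches any downstream vertex of its choice, provided that no resting agent and no stopped earlier passenger lies on the path from $b$ to that vertex.

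*Proof.* Orient upstream edges towards $a$, and all other edges away from $a$. Put $\eta(v)=|\Gamma|-\operatorname{dist}_\Gamma(v,a)$ upstream and $\eta(v)=|\Gamma|+\operatorname{dist}_\Gamma(v,a)$ downstream. Then $\eta$ increases by one along every edge.

In round $\tau=1,2,\dots$, call $v$ a *receiver* if $\tau\ge\eta(v)$ and $\tau\equiv\eta(v)\pmod 2$. A round lists all edges into receivers, in $\Delta$ slots given by an edge coloring. One further slot lists the upstream receivers as entry cells. Upstream passengers use every opportunity to join or advance.

After a round in which an upstream vertex $v$ is a receiver, $v$ is occupied unless no passenger stands or waits at $v$ or upstream of it. This follows by induction on $\tau$. Every predecessor of $v$ was a receiver in round $\tau-1$, so it is occupied if its branch contains a passenger. A vacant $v$ is therefore filled from a predecessor or by joining.

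Applied to $a$, this shows that the passenger of rank $\kappa$ can enter $b$ in round $\eta(b)+2\kappa-2$. It enters each later vertex $v$ of its path in round $\eta(v)+2\kappa-2$. Earlier passengers that continued beyond $v$ have left it by then, so it is never delayed. The clock thus reveals $\kappa$, and $2|\Gamma|+2J$ rounds suffice. ∎

Root the two sides of $\Gamma$ at $a$ and $b$. Call $\Gamma$ an *$\ell$-sorter* if each side contains two *stacks*, which are lists of $\ell$ distinct vertices such that:

- **(S1)** no entry of a stack is an ancestor of a later entry;
- **(S2)** no path from the root meets both stacks.

Set $A:=35\Delta$.

**Lemma 3 (Room for shunting).** If $\Gamma$ contains a subtree $P$ with at least $A\ell$ vertices and diameter at most $32\ell$, then $\Gamma$ is an $\ell$-sorter for a suitable edge.

*Proof.* Split $P$ by (F1). Each side has $s\ge34\ell$ vertices and depth at most $32\ell$. Number a side in postorder, and again in postorder with the order of children reversed. The two numbers of a vertex $v$ sum to
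$$s-\operatorname{depth}(v)+|\text{subtree of }v|>2\ell .$$
Hence the first $\ell$ vertices of the two orders form disjoint lists. Both satisfy (S1) and are closed under taking descendants in $P$. If a path from the root met both, the lower of the two vertices would belong to both lists. This proves (S2). ∎

A *token* is an imaginary marker whose motion is fixed in the timetable and which only enters token-free vertices. If every agent on $\Gamma$ stands on a token and follows it, no agent is ever blocked.

**Lemma 4 (Rearrangement).** In an $\ell$-sorter, any placement of $J\le\ell$ labeled tokens can be turned into any other in $O(|\Gamma|L)$ slots.

*Proof.* *Pipelining.* Orient $\Gamma$ arbitrarily, and let $\eta$ increase by one along each edge. Consider a sequence of at most $J$ moves, each taking one token along a directed path that is free at that moment. Execute them concurrently, so that move $\kappa$ enters $v$ in slot $2\kappa+\eta(v)$ and leaves $v$ in slot $2\kappa+\eta(v)+1$. At each vertex, the events then occur in distinct slots and in their original order. The concurrent plan is therefore valid, and it takes $O(|\Gamma|)$ slots. Its time reversal is valid as well.

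*Unlabeled tokens.* To reach a given target set, weight and orient each edge by the net number of tokens that must cross it. Among the heads of edges of positive weight, choose $v$ with maximal $\eta$. No positive edge leaves $v$. By conservation, $v$ is a vacant target with inflow one.

Walk backwards from $v$ along positive edges to the first occupied vertex. This is possible because a vacant vertex with outflow also has inflow. Move that token to $v$ and reduce the weights along its path. The vertex $v$ is never touched again, so at most $J$ moves are needed. They can be pipelined.

*Labels.* It remains to permute tokens that occupy the first $J$ entries of one stack. Remove them from last to first. Send each to the first vacant entry of one of the two opposite stacks, according to a prescribed bit. By (S1) and (S2) these paths are free, and they can be pipelined.

The resulting placement would be the same if the tokens had first been stably sorted by that bit. Reversing the plan for this sorted order therefore completes a stable sort by one bit. Radix sort realizes any permutation in at most $L$ such passes. ∎

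### B. Regions and Yards

Let $m_0=c_1L$ and $\ell_0=c_2L^2m_0$. The integer constant $c_2$ is fixed in Lemma 6, and $c_1$ is then taken sufficiently large. Put $m_k=2^km_0$ and $\ell_k=2^k\ell_0$. Let $K\le L$ be the least positive integer with $\ell_K\ge d$.

For $1\le k\le K$, call $v$ *$k$-thin* if $|D(v,8\ell_k)|\le A\ell_k$, and *$k$-fat* otherwise. Let $Z_k$ be a maximal set of $k$-thin vertices at mutual distance greater than $\ell_k$.

For each $z\in Z_k$, averaging gives a radius $\rho\in[\ell_k,2\ell_k-1]$ such that at most $A$ vertices have distance exactly $\rho+1$ from $z$. The ball $D(z,\rho)$ is a *region* of level $k$, and those vertices are its *ports*.

Let $\operatorname{lev}(v)$ be the highest level of a region containing $v$, or zero if there is none. Regions of level $k$ cover all $k$-thin vertices, so
$$v\text{ is }k\text{-fat whenever }\operatorname{lev}(v)<k\le K.\tag{3}$$

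**Lemma 5 (Thin and fat parts).** For $1\le k\le K$:

(a) Each ball $D(z,8\ell_k)$ with $z\in Z_k$ contains at most $2A$ points of $Z_k$. A connected set of $s$ vertices meets $O(1+s/\ell_k)$ of the balls $D(z,2\ell_k)$, $z\in Z_k$.

(b) The $k$-fat vertices are covered by disjoint subtrees of $G$, called *yards* of level $k$. Each has diameter at most $32\ell_k$ and between $A\ell_k$ and $(\Delta+1)A\ell_k$ vertices.

*Proof.* (a) The first claim follows from thinness and (F3). For the second, cut the walk of (F3) into pieces of length at most $\ell_k$. Centers whose balls meet one piece are within distance $5\ell_k$ of each other, so there are at most $2A$ of them.

(b) Choose a maximal set of $k$-fat roots at mutual distance greater than $16\ell_k$. Grow a breadth-first forest from them to depth $16\ell_k$. It covers all $k$-fat vertices. The tree of a root $v$ contains $D(v,8\ell_k)$ and hence more than $A\ell_k$ vertices. Split each tree by (F2). ∎

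### C. Stations and Links

In this subsection assume $n\ge\ell_0$. There are three kinds of *stations*:

- The *blocks*, of level $0$, are the pieces obtained by applying (F2) with $s=\ell_0$ to a spanning tree of $G$.
- For $1\le k<K$, a region of level $k$ together with its ports is a *hub* of level $k$.
- For each port $u$ of such a hub and each $1\le j<k$, fix a connected subset of the hub that contains $u$ and has $\ell_j$ vertices. This is a *ramp* of level $j$.

Stations are regarded as distinct even if their vertex sets coincide. A hub of level $k$ has at least $\ell_k$ vertices, because its radius exceeds $\ell_k$ and $\ell_k<d\le n$. Thus every station of level $j$ is connected and has between $\ell_j$ and $A\ell_j$ vertices.

Each hub has at most $A$ ramps per level. Applying Lemma 5(a) to all levels $k\ge j$ gives, for $j\ge1$:
$$\text{a connected set of }O(\ell_j)\text{ vertices meets }O(L)\text{ stations of level }j.\tag{4}$$
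In particular, every vertex lies in $O(L^2)$ stations. These constants do not depend on $c_1$ or $c_2$.

Set $q:=2(\Delta+2)A$.

**Lemma 6 (Parking).** Every station of level $j$ can be given a *bank* of $m_j$ of its own vertices, called *spots*, such that the banks are disjoint and any two spots have distance greater than $q$.

*Proof.* Each vertex independently draws a uniform number in $[0,1]$ and a uniform station containing it. It becomes a spot of that station if its number is the smallest within distance $q$. For a given station containing the vertex, this has probability $\Omega(L^{-2})$.

A station of level $j$ contains $\Omega(\ell_j)$ vertices at mutual distance greater than $2q$, and their events are independent. For large $c_2$, the expected number of its spots among them is at least $2m_j$. By (F4), the station receives fewer than $m_j$ spots with probability at most $e^{-m_0/4}$.

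There are $O(nL^2)$ stations, so for large $c_1$ some outcome serves all of them. Fix this outcome offline and discard surplus spots. ∎

A *link* of level $j$ is a pair $\{Y,Y'\}$ of stations, possibly equal, such that:

- their levels differ by at most one, and the larger is $j$;
- $Y\cup Y'$ is connected and contains a $(j+1)$-fat vertex.

Let $P$ be the yard of level $j+1$ that contains one such vertex. The *track* of the link is a spanning tree of $Y\cup Y'\cup P$ that extends $P$. By Lemma 3 it is an $\ell_{j+1}$-sorter. It has at most $(\Delta+2)A\ell_{j+1}$ vertices. By (F3) it therefore contains at most $\ell_{j+1}$ spots, counting those of all stations.

**Lemma 7 (Exchange).** Each link $\{Y,Y'\}$ of level $j$ has a timetable of $O(\ell_jL)$ slots on its track with the following property. Suppose all agents on the track stand on spots. Call an agent a passenger if it stands on one of the two banks, or wishes to join at an origin in $Y\cup Y'$. Suppose the number of passengers is at most the smaller bank size $m$.

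Then every passenger ends on the bank of its private choice. A passenger that starts on a bank may instead leave at its destination, if this lies in $Y\cup Y'$. All other agents end on their initial spots.

*Proof.* Make one pass for each of the four stacks, with the side of that stack as the downstream side. A pass has three steps.

1. Put a token on every spot of the track. By Lemma 4, move the tokens of the two banks upstream, and move the $y$ other tokens to the first $y$ entries of the stack.

2. Run Lemma 2 for the agents on the bank tokens and the passengers still waiting at upstream origins. A passenger that wishes to leave does so if its destination is downstream and the path to it from the root avoids the stack. Any other passenger of rank $\kappa$ stops at entry $y+2\kappa-1$ to choose $Y$, or at entry $y+2\kappa$ to choose $Y'$. By (S1), all these paths are free.

3. Redeclare the bank tokens. Those of $Y$ are placed on entries $y+1,y+3,\dots,y+2m-1$, those of $Y'$ on entries $y+2,\dots,y+2m$, and any remaining ones on the next entries. Every agent now stands on a token. Return all tokens to their spots by Lemma 4.

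If $Y=Y'$, use entry $y+\kappa$ and the single bank instead. All token placements are independent of which spots are occupied, so the timetable is public. Every origin is upstream in some pass. By (S2), every destination is reachable in some pass. ∎

Lemma 7 moves uninvolved agents out of the way and then restores them. For this reason the costs of different levels will add rather than multiply.

**Lemma 8 (Parallel exchanges).** The links of level $j$ split into $O(\ell_0^2)$ classes, each with pairwise disjoint tracks.

*Proof.* A connected set of $O(\ell_j)$ vertices meets $O(\ell_0)$ stations of levels $j-1$ and $j$. For positive levels this follows from (4). Blocks matter only if $j\le1$, and they are disjoint.

Apply this bound to a station together with its neighboring vertices. It shows that each station belongs to $O(\ell_0)$ links of level $j$. Hence each track meets a station of only $O(\ell_0^2)$ links of level $j$. Draw an arc from its link to each of these.

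Suppose two tracks intersect. Either a station of one link meets the track of the other, or the two yards intersect. In the second case the yards coincide, and the first case applies again. Every conflict is thus represented by an arc.

The out-degrees are $O(\ell_0^2)$, so every subgraph of the conflict graph has a vertex of degree $O(\ell_0^2)$. Greedy coloring completes the proof. ∎

### D. The Batch Timetable

Set $\varepsilon:=2^{-11}/n$.

**Lemma 9 (Batch).** There is a timetable of $O(dL^{14})$ slots with the following property. Suppose the map is initially empty. Let each agent independently either abstain or draw a simple path for its trip with between $d$ and $2d$ vertices. Suppose each vertex lies on at most $2d$ paths in expectation. Then, with probability at least $1-\varepsilon$, all agents with a path complete their trips.

*Proof.* Counting incidences between paths and vertices shows that
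$$\text{a vertex set }U\text{ entirely contains at most }2|U|\text{ paths in expectation.}\tag{5}$$

*Step 1: Paths that meet a region of level $K$.* Assign each such path to one such region, with center $z$. The path lies in $D(z,4\ell_K)$, which has at most $A\ell_K$ vertices. By (5) and (F4), at most $12A\ell_K$ paths are assigned to each center, except with total probability $n2^{-12A\ell_K}\le\varepsilon/2$. By Lemma 5(a), these balls split into $2A$ classes of disjoint balls.

Split a spanning tree of each ball recursively by (F1). This takes $O(L)$ generations. The endpoints of an assigned trip are separated by exactly one split. For each class, generation, and direction, run Lemma 2 on all the subtrees at once. Each agent joins the funnel that separates its origin from its destination, and leaves at its destination. Every funnel ends with an empty map. This step takes $O(\ell_KL)=O(d\ell_0L)$ slots.

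If $n<\ell_0$, all vertices are $K$-thin and the proof is complete. Otherwise, all vertices on the remaining paths have level below $K$.

*Step 2: Itineraries.* The *home* of such a vertex $v$ is its block if $\operatorname{lev}(v)=0$. Otherwise it is the hub of a fixed region of level $\operatorname{lev}(v)$ containing $v$.

An agent starts its itinerary with the home of its origin. Given the current home, it finds the last vertex $w$ on its path with that home. If $w$ is the destination, it stops. Otherwise it continues with the home of the next vertex $w'$. The homes obtained in this way are distinct.

At such a transition, let $j\le k$ be the levels of the two vertices, and let $u\in\{w,w'\}$ have level $j$. If $k\le j+1$, the two homes form a link by (3). If $k\ge j+2$, then $u$ is adjacent to the region of the higher home and lies outside it, so $u$ is a port. Insert its ramps of levels $j+1,\dots,k-1$ between the homes, in monotone order. These ramps and both homes contain $u$, so by (3) consecutive stations form links.

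Let $X_1,\dots,X_r$ be the resulting itinerary. Its links are $e_0=\{X_1,X_1\}$ for joining, $e_a=\{X_a,X_{a+1}\}$ for $0<a<r$, and $e_r=\{X_r,X_r\}$ for leaving. Denote their levels by $j_a$. Every station occurs at most twice, since each hub has at most two transitions.

The path meets at most $2d$ blocks. By Lemma 5(a), it meets $O(d/\ell_k)$ regions of level $k<K$. The ramps at a transition contribute a geometric sum dominated by their hub. Since $K\le\ell_0$,
$$\sum_a2^{j_a}=O\Big(d+\sum_{1\le k<K}2^kd/\ell_k\Big)=O(d).\tag{6}$$

In expectation, a given station belongs to at most $4Ad\ell_0$ itineraries. For a block this follows from its size. A path that uses a hub of level $k$, or one of its ramps, meets the underlying region. It therefore contains a port or lies entirely in that region. By (5), the expected number of such paths is at most $2Ad+2A\ell_k\le4Ad$.

*Step 3: Timing.* The timetable proceeds in *ticks* $\tau=1,2,\dots$. In tick $\tau$, for each $j<K$ with $2^j\mid\tau$ in turn, it executes all exchanges of level $j$, class by class.

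Each agent draws $\theta_0$ uniformly from $\{1,\dots,W\}$, where $W=32Ad\ell_0$, and sets $\theta_{a+1}=\theta_a+2^{j_a}$. It uses $e_a$ in the unique tick of $[\theta_a,\theta_{a+1})$ that is divisible by $2^{j_a}$. In every other exchange involving its station, it chooses to remain in that station.

By (6), $O(d\ell_0)$ ticks suffice. By Lemmas 7 and 8, the number of slots is
$$\sum_{j<K}O\!\left(\frac{d\ell_0}{2^j}\cdot\ell_0^2\cdot\ell_jL\right)=O(d\ell_0^4L^2)=O(dL^{14}).$$

*Step 4: No overflow.* Say that the agent *reserves* $X_a$ during the ticks in $[\theta_{a-1},\theta_{a+1})$. If $X_a$ has level $j$, this interval has length at most $4\cdot2^j$. Reservations depend only on the agent's own random choices. The expected number of agents that reserve a given station of level $j$ at a given tick is at most
$$4Ad\ell_0\cdot\frac{2\cdot4\cdot2^j}{W}=2^j .$$
By (F4), this number is below $m_j/4$, except with probability $2^{-m_0/4}$. There are $O(nL^2)$ stations and $O(n\ell_0)$ ticks. For large $c_1$, all these bounds hold together with probability at least $1-\varepsilon/2$.

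On this event, argue by induction over the exchanges. Every passenger of an exchange reserves one of its two stations. If the lower of their levels is $j$, there are at most $m_j/4+m_{j+1}/4<m_j$ passengers. Lemma 7 applies, so every agent follows its itinerary and leaves. ∎

## V. Closed-loop Guarantees

Assumptions 1–4 are in force throughout this section.

### A. Recursive Feasibility and Collision Avoidance

**Theorem 1 (Feasibility, safety, and recovery).** Start from an empty map. For all trips, release times, and random outcomes, problem (2) is always feasible and no collision occurs. The map is empty after every batch.

*Proof.* Suppose that the agents rest at the equilibria of distinct cells at the start of a slot. The listed edges and entry cells are vertex-disjoint, and only vacant cells are entered. The sets (1) are therefore pairwise disjoint.

Assumption 1 provides a contingency plan at the start of the slot. At later steps, the tail of the previous plan is feasible. Truncating this plan, or extending it with the equilibrium input, gives a nominal plan. Hence (2) remains feasible and all bodies stay in disjoint sets. The slot again ends at the equilibria of distinct cells.

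By induction, the configuration during a return equals the configuration at the mirrored forward time, with the agents that have completed their trips deleted. A cell vacated by a forward move is vacant at the end of that slot. No reverse move is therefore blocked, and every remaining agent withdraws. ∎

### B. Competitive Makespan

**Lemma 10 (Stage).** There is a $\Lambda=O(L^{22})$ with the following property. For every power of two $T$ there is a sequence of batches, called a *$T$-stage*, that lasts $\Lambda T$ steps. If its participants have load at most $T$, all of them complete their trips with probability at least $1-2^{-9}$.

*Proof.* First define an *epoch* with integer parameter $T$. Each participant draws a path from (F5) with $h=\min\{T,n\}$ and erases loops. It abstains if its endpoints have distance greater than $h$. The paths have $O(TL^7)$ vertices. If the load is at most $T$, the degree bound shows that each vertex lies on at most $\mu=O(TL^4)$ paths in expectation.

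For each power of two $d\geq 2$ up to the largest possible path size, the epoch contains $\lceil\mu/d\rceil$ batches with parameter $d$. An agent whose path has between $d$ and $2d-1$ vertices chooses one of them uniformly. The epoch takes
$$\sum_dO\big((\mu+d)L^{14}\big)=O(TL^{21})$$
slots. Condition on the path and the batch of one agent. In that batch, each vertex then lies on at most $d+1$ paths in expectation. By Theorem 1 and Lemma 9, this agent fails with probability at most $\varepsilon$.

A $T$-stage consists of $J=\log_2T+1$ epochs with fresh randomness and parameters
$$T_j=\max\{T/2^j,\min\{T,n\}\},\qquad0\le j<J .$$
Their sum is at most $2T+J\min\{T,n\}=O(TL)$. Padding with idle slots gives the stated duration.

Let $M_j$ be the number of participants left after $j$ epochs, so $M_0\le nT$. Let $\mathcal E_j$ be the event that $M_k\le T/2^k$ for $1\le k\le j$. On $\mathcal E_j$ the remaining trips have load at most $T_j$. For $j\ge1$, shortest paths certify this. Induction gives
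$$\mathbb E[M_{j+1}\mathbf 1_{\mathcal E_j}]\le\varepsilon^{j+1}nT .$$
By Markov's inequality, $\Pr(\mathcal E_j\setminus\mathcal E_{j+1})\le n(2\varepsilon)^{j+1}$. These probabilities sum to at most $4n\varepsilon=2^{-9}$. On $\mathcal E_J$ one has $M_J<1$. ∎

**Theorem 2 (Price of one-bit information).** For every map there is a controller of the form (1)–(2) that, for every finite set of trips and release times, completes all trips almost surely and satisfies
$$\mathbb E[\text{makespan}]\le O(\log^{22}n)\cdot\mathrm{OPT}.$$
The controller knows neither $\mathrm{OPT}$ nor the number of agents.

*Proof.* Run the $T$-stages for $T=1,2,4,\dots$. Every agent that is waiting at the start of a stage participates in it.

By Lemma 1 there is a power of two $T^*=O(\mathrm{OPT})$ that exceeds both $\mathrm{OPT}$ and the load of all trips. The $T^*$-stage starts at time $\Lambda(T^*-1)\ge\mathrm{OPT}$, when all agents have been released. Given the past, this stage and every later one completes all remaining trips with probability at least $1-2^{-9}$. Hence
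$$\Pr\big(\text{makespan}>2^{k}\Lambda T^*\big)\le2^{-9k},\qquad k\ge1 .$$
Summing over $k$ proves the claim. ∎

### C. Continuous Plug-and-Play Operation

Over an infinite horizon, rare failures must not accumulate. Retries are therefore scheduled separately from first attempts.

**Theorem 3 (Infinite streams).** For every map and every $F\ge1$ there are a controller of the form (1)–(2) and an integer $\sigma=O(\log^{22}n)$ with the following property. Consider any infinite stream that a centralized controller can serve with every trip completed within $F$ steps of its release. If the release times are multiplied by $\sigma$, every agent completes its trip almost surely. Its expected time from release to completion is $O(F\log^{22}n)$, uniformly over all agents.

*Proof.* By Lemma 1, there is a power of two $T=O(F)$ that bounds the load of the trips originally released in any interval of length $F$. Divide time into *periods* $1,2,\dots$, each consisting of one $T$-stage, and put $\sigma=\lceil2\Lambda T/F\rceil$.

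*Cohort* $\kappa$ consists of the agents released in periods $2\kappa-1$ and $2\kappa$. It has load at most $T$. It makes its first attempt alone, in period $2\kappa+1$.

Let $\gamma_j=2^{j(j+1)}$. Partition the cohorts into consecutive *$j$-groups* of $\gamma_j$ cohorts. For $j\ge1$, each $j$-group consists of $4^j$ groups of index $j-1$, called its subgroups.

Suppose the releases of a $j$-group, $j\ge1$, end with period $e$. Give it those periods in $(e+2\gamma_j,e+4\gamma_j]$ whose indices are odd multiples of $2^j$. There are $2^j\gamma_{j-1}$ of them. They follow all periods given to its subgroups, and no period is given out twice. Split them into $\gamma_{j-1}$ sets of $2^j$ periods. The $a$-th set is used by the remaining agents of the $a$-th cohort of every subgroup.

A group *fails* if one of its agents remains after its last period. Let $\delta_j$ be the supremum of the failure probabilities of $j$-groups, so $\delta_0\le2^{-9}$. Every period starts with an empty map. Failures of distinct subgroups therefore depend on disjoint random bits and are independent.

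If at most one subgroup fails, each of its cohorts receives $2^j$ undisturbed attempts. Hence
$$\delta_j\le\tfrac12(4^j\delta_{j-1})^2+\gamma_{j-1}2^{-9\cdot2^j}.$$
Induction gives $\delta_j\le2^{-2^j-4j-8}$. Indeed, each term is at most half of this bound, the second because $j^2+3j+9\le8\cdot2^j$ for $j\ge1$.

If its $j$-group does not fail, an agent finishes within $6\gamma_j$ periods of its release. The expected number of periods is thus at most $6+6\sum_{j\ge0}\gamma_{j+1}\delta_j=O(1)$. ∎

## VI. Necessity of Sensing and Reversibility

This section uses the graph model for both the controller and the benchmark. Each vertex holds at most one agent, and an agent crosses at most one edge per step. Each agent knows the map, the clock, and its own trip, and it has unlimited memory and private randomness. Part (b) adapts the directed oblivious-routing example of Azar et al. [16].

**Theorem 4 (Lower bounds).** In each of the following settings there are bounded-degree maps with arbitrarily large $n$ on which every almost surely collision-free controller has the stated worst-case ratio of expected makespan to $\mathrm{OPT}$.

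(a) If agents sense nothing and joining is never refused, the ratio is $\Omega(n/\log n)$.

(b) If edges are one-way and agents observe all states within a fixed undirected graph distance $\rho$, the ratio is $\Omega(\sqrt n/\log n)$. The constant depends on $\rho$.

*Proof.* (a) In a complete binary tree, match the $k=(n+1)/4$ left leaves to the right leaves. This defines $k$ trips, all released at time zero. For each trip, consider the times at which its agent occupies the root with positive probability. The agents move independently, so these $k$ sets are disjoint. Some trip therefore cannot reach the root before time $k$. It behaves in the same way when released alone, and then $\mathrm{OPT}=O(\log n)$.

(b) Take $k$ bottleneck vertices. Each bottleneck $a$ is the root of a balanced binary in-tree and of a balanced binary out-tree, with leaves indexed by $b\ne a$.

For each unordered pair $\{a,b\}$, add an origin and a destination. Private directed paths of length $\rho+1$ lead from the origin to leaf $b$ of the in-tree of $a$, and to leaf $a$ of the in-tree of $b$. The corresponding out-tree leaves have edges to the destination. Then $n=\Theta(k^2)$.

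Release at most one agent per pair, at time zero. An agent sees nobody until it makes its first move, which is irreversible. The probability $\pi_{ab}$ that the agent of $\{a,b\}$ heads for $a$ is therefore independent of the other trips. Unless the expected makespan is infinite, $\pi_{ab}+\pi_{ba}=1$. Hence some $a$ satisfies $\sum_b\pi_{ab}\ge(k-1)/2$.

Release exactly the pairs containing $a$. In expectation, at least $(k-1)/2$ agents pass through $a$, one at a time. A centralized controller sends each pair $\{a,b\}$ through $b$, on disjoint paths, and finishes in time $O(\log k)$. ∎

## VII. Conclusion and Discussion

On reversible bounded-degree maps with plug-and-play operation, a common map and clock and one occupancy bit bring the expected makespan within a polylogarithmic factor of omniscient centralized control. The factor does not depend on the number of agents, and safety does not depend on the random outcomes. Neither sensing nor reversibility can be dropped in general.

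The result is asymptotic. The exponent and the constants are large, and no practical advantage over [1] is claimed. The guarantees use exact dynamics and the ability to withdraw at the origin, and they do not cover agents that remain in the workspace after arrival. The optimal competitive ratio, and whether the common clock is needed, are left open.
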